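# Frequency Growth under Gradient Flow in Sinusoidal Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral approach to generalization bounds the bandwidth of a 2-layer sine network, at a local minimum with isolated frequencies, by the bandwidth of the labels plus that of the input density. It then applies a generalization bound for bounded inputs. No input distribution is both bounded and bandlimited, and we show that the bandwidth bound has no analogue for bounded inputs. We construct a bounded distribution on $\mathbb R^3$, with bandlimited labels of Fourier $\ell_1$-norm one, for which the population risk of one sine neuron with output weight decay has no local minimum. For every width, a related distribution makes all frequencies diverge under gradient flow while the Fourier $\ell_1$-norm stays at most one. This holds with high probability from a random hidden layer and a zero output layer. Along a sequence of times, the growth exceeds any prescribed rate $o(\sqrt t)$, which is optimal. In contrast, on every finite sample, gradient flow and small-step gradient descent with output weight decay have finite length, although the frequencies are not penalized. This follows from an extension of the Łojasiewicz–Kurdyka length bound to quasi-periodic analytic functions.

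## 1 Introduction

Anonymous (2018) proposes a Fourier-based explanation of generalization for 2-layer networks with sine activation. It has two steps. First, if the labeling scheme $Y$ and the input density $P_{\mathbf X}$ are bandlimited, a local minimum $f$ of the population risk with isolated frequencies satisfies

$$\mathcal B(f)\le \mathcal B(Y)+\mathcal B(P_{\mathbf X}),\qquad \|\widehat f\|_1\le 2\|\widehat Y\|_1, \tag{1}$$

where $\mathcal B$ denotes bandwidth. Second, if the inputs are bounded, the empirical risk and its output-layer gradient converge uniformly over networks of bounded bandwidth and Fourier $\ell_1$-norm. The second step is applied to gradient descent started from small weights.

Two questions remain. A compactly supported distribution has an entire Fourier transform, so it is never bandlimited. What is left of (1) for bounded inputs? Also, uniform convergence is needed where training ends. Do frequencies that start small stay bounded?

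We show that for bounded inputs even finiteness can fail. For a single neuron with output weight decay, the population risk may have no local minimum, and almost every gradient trajectory then carries the frequency to infinity. On samples from the same distribution, the least bandwidth of an empirical local minimum tends to infinity with the sample size $n$. Along a subsequence it can be made to exceed any prescribed rate $o(\sqrt{n/\log n})$.

We also identify two settings in which divergence is impossible. The table summarizes the results for gradient flow.

| Input distribution | Restrictions | Frequencies |
|---|---|---|
| Bounded, countably many atoms (Theorem 2) | one neuron, output weight decay | can diverge from almost every initialization |
| Bounded in two coordinates, bandlimited in the third (Theorem 3) | any width, random hidden layer and zero output layer at the start | can exceed any prescribed $o(\sqrt t)$ along a sequence of times |
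| Bandlimited, finite mean (Proposition 1) | any width, bandlimited labels | stay bounded |
| Any finite sample (Corollary 1) | any width, bounded output weights | converge |

The last row needs a new argument. The empirical risk is not coercive, and for general real inputs it is neither periodic nor definable in an o-minimal structure. It is quasi-periodic in the hidden weights. We prove that all gradient trajectories of a quasi-periodic analytic function have uniformly bounded length (Theorem 4). Our lower bounds show that this fails for almost periodic functions, even bandlimited ones in two variables (Theorem 1).

## 2 Related work

Bounded gradient trajectories of analytic functions converge (Łojasiewicz, 1984; Absil et al., 2005). For definable functions, their lengths are uniformly bounded on bounded sets (Kurdyka, 1998). One proof compares a trajectory with the *talweg*, a curve through the points of least gradient on each level set (Bolte et al., 2010; D'Acunto & Kurdyka, 2021). Our Lemma 4 is a version of that argument. Josz (2023) treats gradient descent on definable functions whose continuous trajectories are assumed bounded. Such results cover sine networks with bounded output weights when the inputs are commensurate, since the hidden weights then live on a compact torus. To our knowledge, boundedness for arbitrary inputs was not known. Our proof also uses the definability of Hausdorff limits (Marker & Steinhorn, 1994; Lion & Speissegger, 2004; van den Dries, 2005).

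Weights can diverge because the set of networks of a fixed size is not closed (Petersen et al., 2021). Kranz et al. (2025) prove divergence of unregularized gradient flow for polynomial targets and a class of definable activations. They note the upper bound $O(\sqrt t)$ and observe apparently logarithmic growth. Their theory, like the recent non-oscillation theorem for gradient trajectories (arXiv:2612.33902), assumes definability, which excludes the sine function on the whole line.

For sinusoidal models, Shamir (2018) shows that gradients can carry almost no information about a periodic target. Poppel et al. (2026) study how far a trainable frequency moves, and show that side lobes trap a single spectral line. Our examples behave in the opposite way, as almost no trajectory is trapped.

## 3 Preliminaries

### 3.1 Sine networks and bandlimited functions

If $g(\mathbf x)=\int e^{i\boldsymbol\xi\cdot\mathbf x}\,d\mu(\boldsymbol\xi)$ for a finite complex measure $\mu$, then $\|\widehat g\|_1$ is the total variation of $\mu$. The bandwidth $\mathcal B(g)$ is the supremum of $\|\boldsymbol\xi\|$ over the support of $\mu$. For a distribution, $\mathcal B(P_{\mathbf X})$ is the same supremum over the support of its characteristic function. Unmarked norms are Euclidean norms or their operator norms.

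A network of width $d$ and its population risk are

$$f_\theta(\mathbf x)=\sum_{j=1}^d a_j\sin(\mathbf w_j\cdot\mathbf x+b_j),\qquad R(\theta)=\mathbb E\big[(f_\theta(\mathbf X)-Y(\mathbf X))^2\big]+\lambda\|\mathbf a\|^2 .$$

All of $\theta=(\mathbf a,\mathbf W,\mathbf b)$ is trained, and $\lambda\ge0$ is the *output weight decay*. The factor $2\pi$ used by Anonymous (2018) is absorbed into $\mathbf x$. The empirical risk $R_n$ replaces the expectation by an average over $n$ samples. We have $\|\widehat f_\theta\|_1\le\|\mathbf a\|_1$, and a neuron with $a_j\neq0$ has bandwidth $\|\mathbf w_j\|$.

### 3.2 Gradient flow and second-order points

The gradient flow of $F$ is $\dot\theta=-\nabla F(\theta)$. A *$\zeta$-second-order point* satisfies $\|\nabla F\|\le\zeta$ and $\nabla^2F\succeq-\zeta I$. For $\zeta=0$ we say *second-order point*. Every local minimum is one.

We use three standard facts about a smooth $F$ that is bounded below.

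- **(F1)** The flow exists for all $t\ge0$, and $\|\theta(t)\|=o(\sqrt t)$. Indeed, Cauchy–Schwarz gives $\|\theta(t)-\theta(t_0)\|^2\le t\,[F(\theta(t_0))-\lim_{s\to\infty}F(\theta(s))]$, and the bracket tends to zero as $t_0\to\infty$.
- **(F2)** If $F$ is analytic, a trajectory with an accumulation point converges to a critical point (Łojasiewicz, 1984; Absil et al., 2005). The proof is local, so an accumulation point modulo periods of $F$ suffices.
- **(F3)** The initial points whose trajectories converge to a critical point that is not second-order form a Lebesgue null set (Lee et al., 2019, applied to the time-one map).

Throughout, $h:[0,\infty)\to[1,\infty)$ is an arbitrary nondecreasing function with $h(t)=o(\sqrt t)$. Our constructions depend on $h$.

## 4 A Bandlimited Function without Local Minima

All our lower bounds come from one function of $\mathbf p=(u,v)\in\mathbb R^2$.

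**Theorem 1.** *There is a function*

$$S(u,v)=\sum_{J\ge0}\varepsilon_J\,\sin^2\frac{u-u_J}{L_J}\,\sin^2\frac{v-v_J}{L_J},\qquad \varepsilon_J>0,\quad \sum_J\varepsilon_J\le1,\quad L_J\ge1, \tag{2}$$

*with the following properties.*

1. *There are positive numbers $\zeta_m\to0$ such that $S$ has no $\zeta_m$-second-order point with $\|\mathbf p\|\le m\,h(m/\zeta_m^2)$. In particular, $S$ has no second-order point.*
2. *From almost every initial point, the gradient flow of $S$ satisfies $\|\mathbf p(t)\|\to\infty$ and $\limsup_{t\to\infty}\|\mathbf p(t)\|/h(Mt)=\infty$ for every $M\ge1$.*

*Proof.* See Section 8.1. □

By (2), $0\le S\le1$, $\|\widehat S\|_1\le1$ and $\mathcal B(S)\le2\sqrt2$. In particular, $S$ is analytic.

Each partial sum of (2) vanishes on a square grid, whose lines are flat valleys. The next term tilts these valleys toward a much coarser subgrid. No point lies on all the grids, so a trajectory that reaches one valley is later drawn along it toward another. The main task is to show that the tilting creates no traps where valleys cross.

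## 5 Application of Theorem 1 to 2-layer Neural Networks

We first build $S$ into the characteristic function of a bounded input. With one neuron, the pairwise isolation condition behind (1) is vacuous.

**Theorem 2.** *There are a distribution on $\mathbb R^3$ with $\|\mathbf X\|\le5$ and a labeling scheme with $\mathcal B(Y)=4\pi/5$, $\|\widehat Y\|_1=1$ and $Y(\mathbf X)\in\{0,1\}$, such that the following hold for $d=1$ and every $\lambda>0$.*

1. *The population risk has no second-order point, and hence no local minimum.*
2. *From almost every initialization, its gradient flow satisfies $\|\mathbf w(t)\|\to\infty$ and $\limsup_{t\to\infty}|a(t)|\le1$.*
3. *For i.i.d. samples, let $B_n$ be the infimum of the bandwidth over all second-order points of $R_n$. Almost surely,*
$$B_n\to\infty\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{B_n}{h(n/\log n)}=\infty .$$

*Proof.* See Section 8.2. □

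Part 3 concerns all empirical local minima, so changing the optimizer or the initialization does not avoid it.

The next result covers every width and includes the unregularized risk. Isolation enters the proof of (1) by making the neurons orthogonal. Here they remain orthogonal throughout training, and the $\ell_1$ bound in (1) holds as well. Only the bandwidth bound fails.

**Theorem 3.** *Let $d\ge1$ and $\delta>0$. Set $\mathbf a(0)=\mathbf 0$, and draw $(\mathbf w_j(0),b_j(0))_{j\le d}$ from any density on $(\mathbb R^3\times\mathbb R)^d$. There are a label $Y(\mathbf x)=\cos(\omega x_3)$ and a distribution on $\mathbb R^3$, with $X_1,X_2$ bounded and $X_3$ having a bandlimited density, such that the following holds with probability at least $1-\delta$. For every $\lambda\ge0$, along the gradient flow of $R$:*

- *the neurons are pairwise orthogonal in $L^2(P_{\mathbf X})$ and $\|\mathbf a(t)\|_1\le1$ at all times;*
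- *for every $j$, we have $a_j(t)\ne0$ for $t>0$, $\|\mathbf w_j(t)\|\to\infty$, and*
$$\limsup_{t\to\infty}\|\mathbf w_j(t)\|/h(t)=\infty .$$

*Proof.* See Section 8.3. □

The label and the distribution depend on $d$, $\delta$, $h$ and the law of the initialization, but not on its realization. Since $h$ is arbitrary, the bound $o(\sqrt t)$ of (F1) cannot be improved, even when the label is a single sinusoid.

## 6 When Gradient-based Methods Keep the Bandwidth Bounded

### 6.1 Population risk with bandlimited inputs

The distribution in Theorem 3 is bandlimited in only one direction. If it is bandlimited in every direction, a conservation law confines the frequencies, with no isolation assumption.

**Proposition 1.** *Suppose that $\mathbb E\|\mathbf X\|$, $\mathcal B(P_{\mathbf X})$, $\mathcal B(Y)$ and $\|\widehat Y\|_1$ are finite, and let $\lambda\ge0$. Every gradient flow trajectory of $R$ satisfies*

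$$\max_j\|\mathbf w_j(t)\|\le\max\Big\{\mathcal B(Y),\ \max_j\|\mathbf w_j(0)\|\Big\}+d\,\mathcal B(P_{\mathbf X}).$$

*Proof.* See Section 8.4. □

### 6.2 Empirical risk

The empirical risk depends on $(\mathbf W,\mathbf b)$ only through the $nd$ phases $\mathbf w_j\cdot\mathbf x_i+b_j$, which lie on a torus. Compactness of the torus does not reduce convergence to (F2). Training moves along a linear subspace that may wind densely around the torus, and the gradient contains only derivatives along that subspace. For example, the critical values of $\cos y+\cos\sqrt2y$ are dense in an interval, while an analytic function on a torus has finitely many.

**Theorem 4.** *Let $\Phi:\mathbb R^d\times\mathbb R^N\to\mathbb R$ be real analytic and $\mathbb Z^N$-periodic in its second argument. Let $\mathbf M$ be any real $N\times q$ matrix, and put $F(\mathbf a,\mathbf y)=\Phi(\mathbf a,\mathbf M\mathbf y)$. For every $A>0$ there are $D,\eta_0>0$ such that each of the following has length at most $D$:*

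- *every segment of a gradient flow trajectory of $F$ contained in $\{\|\mathbf a\|\le A\}$;*
- *every run of gradient descent on $F$, with step sizes in $(0,\eta_0]$, contained in $\{\|\mathbf a\|\le A\}$.*

*Proof.* See Section 8.5. □

No bound on $\mathbf y$ is assumed. The case $d=0$ says that all gradient trajectories of a quasi-periodic analytic function converge, with a common bound on their lengths.

**Corollary 1.** *Fix any finite sample with real inputs and labels, any width, $\lambda>0$ and $A_0>0$. There are $D,\eta_0>0$ with the following property. From every initialization with $\|\mathbf a(0)\|\le A_0$, both gradient flow on $R_n$ and gradient descent with a constant step size in $(0,\eta_0]$ have length at most $D$ and converge to a critical point. For $\lambda=0$, gradient flow converges whenever $\mathbf a(t)$ stays bounded.*

*Proof.* The risk $R_n$ has the form in Theorem 4, with $\mathbf y=(\mathbf W,\mathbf b)$ and $N=nd$. Let $R_0<\infty$ be its supremum on $\{\|\mathbf a\|\le A_0\}$, and take $A=\sqrt{R_0/\lambda}+1$. Then $R_n\le R_0$ implies $\|\mathbf a\|\le A-1$, which confines the flow. The gradient and Hessian are bounded on $\{\|\mathbf a\|\le A\}$. For small $\eta_0$, induction therefore shows that each descent step has length at most one and does not increase $R_n$, which confines the iterates. Theorem 4 gives finite length, and the limit is a fixed point of the dynamics. The statement for $\lambda=0$ follows directly from Theorem 4. □

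The same proof covers any nonnegative analytic loss. It also covers deep sine networks with weight decay on all parameters outside the first layer.

**Corollary 2.** *For the samples of Theorem 2, with $d=1$ and $\lambda>0$, gradient flow on $R_n$ from almost every initialization converges to a point with $\|\mathbf w\|\ge B_n$. Hence $D$ in Corollary 1 cannot be bounded in terms of the width, the dimension, $\lambda$, $A_0$, $\max_i\|\mathbf x_i\|$, $\mathcal B(Y)$ and $\|\widehat Y\|_1$ alone.*

*Proof.* The flow converges by Corollary 1. By (F3), its limit is almost always a second-order point. Initializations near the origin give $D\ge B_n-1$. □

## 7 Limitations

Our lower bounds concern bandwidth. They do not show a large generalization gap, and they are consistent with the uniform convergence bound of Anonymous (2018), which is logarithmic in the bandwidth. The distributions in Theorems 2 and 3 have no density on $\mathbb R^3$. We do not know whether the rate in part 3 of Theorem 2 is optimal. The proof of Theorem 4 gives no explicit value of $D$. It also leaves open whether, for $\lambda=0$, the frequencies can diverge on a finite sample when the output weights are unbounded.

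## 8 Appendix

### 8.1 Proof of Theorem 1

Consider a function

$$T=\sigma_1^2\sigma_2^2\,r(u,v),\qquad \sigma_1=\Big|\sin\frac{u-u_0}{\ell}\Big|,\quad\sigma_2=\Big|\sin\frac{v-v_0}{\ell}\Big|,$$

where $\ell\ge1$ and $r$ is positive, analytic and $\pi\ell$-periodic in each variable. Its zero set $\Gamma(T)$ is a square grid. Call $T$ a *grid function* if it has no second-order point outside $\Gamma(T)$. An example is $T_0=\frac12\sin^2u\sin^2v$.

Fix a grid function $T$. Off $\Gamma(T)$,

$$\partial_i\log T=\pm\frac{2\sqrt{1-\sigma_i^2}}{\ell\sigma_i}+O(1),\qquad \nabla^2\log T=-\frac2{\ell^2}\operatorname{diag}(\sigma_1^{-2},\sigma_2^{-2})+O(1).$$

Hence there are positive $c,C,\delta$, depending only on $T$, such that

$$\begin{aligned}
&|\partial_i\log T|\le C/\sigma_i, && |\partial_i\log T|\ge c/\sigma_i\quad\text{if }\sigma_i\le\delta,\\
&\nabla^2\log T\preceq CI, && \nabla^2\log T\preceq-\frac{c}{\max(\sigma_1,\sigma_2)^2}I\quad\text{if }\sigma_1,\sigma_2\le\delta .
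\end{aligned}\tag{3}$$

By periodicity and compactness, there is $\zeta_*>0$ such that

$$T\text{ has no }\zeta_*\text{-second-order point with }\sigma_1,\sigma_2\ge\delta. \tag{4}$$

For $L$ a positive multiple of $4\ell$, we perturb $T$ by

$$g=\sin^2\Big(\frac{u-u_0}L-\varphi\Big)\sin^2\Big(\frac{v-v_0}L-\psi\Big).$$

We call $g$ *diagonal*, *horizontal* or *vertical* when $(\varphi,\psi)$ is $(\frac\pi4,\frac\pi4)$, $(\frac\pi4,\frac\pi2)$ or $(\frac\pi2,\frac\pi4)$, respectively. Since $L\varphi,L\psi\in\pi\ell\mathbb Z$, we have $\Gamma(g)\subset\Gamma(T)$. Differentiation gives

$$\|\nabla g\|^2\le\frac{8g}{L^2},\qquad\|\nabla^2g\|\le\frac3{L^2},\qquad\nabla^2\log g\preceq-\frac2{L^2}I\quad\text{where }g>0. \tag{5}$$

The threshold in the first lemma does not depend on $L$. This will let us choose $L$ after $\varepsilon$, and so obtain the optimal rate.

**Lemma 1.** *There is $\varepsilon_*(T)>0$ such that $T+\varepsilon g$ is a grid function for all $0<\varepsilon\le\varepsilon_*(T)$ and all $g$ as above.*

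*Proof.* For an integer $m$, the function $(\sin mx/\sin x)^2$ is a $\pi$-periodic trigonometric polynomial. So $T/g$ extends to a nonnegative analytic $\pi L$-periodic function, and $T+\varepsilon g=g\,(T/g+\varepsilon)$ has the required form.

Take a critical point of $T+\varepsilon g$ with $g>0$. We must find a direction of negative curvature.

If the point lies on $\Gamma(T)$, then $\nabla T=0$. Thus $\nabla g=0$ and $\nabla^2g=g\nabla^2\log g\prec0$. The direction of a line of $\Gamma(T)$ through the point works.

Now suppose $T>0$. For small $\varepsilon$, (4) and (5) settle the case $\sigma_1,\sigma_2\ge\delta$. In the other cases, use $\nabla T=-\varepsilon\nabla g$ to choose a unit vector $\mathbf e$ orthogonal to both gradients. Then

$$\partial_{\mathbf e}^2(T+\varepsilon g)=T\,\partial_{\mathbf e}^2\log T+\varepsilon g\,\partial_{\mathbf e}^2\log g\le T\,\partial_{\mathbf e}^2\log T-\frac{2\varepsilon g}{L^2}. \tag{6}$$

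If $\sigma_1,\sigma_2\le\delta$, this is negative by (3). Otherwise we may assume $\sigma_2\le\delta\le\sigma_1$. By (3), $T\|\nabla\log T\|^2$ is then at least a positive constant depending on $T$. Therefore

$$T\le C'\|\nabla T\|^2=C'\varepsilon^2\|\nabla g\|^2\le8C'\varepsilon^2g/L^2 .$$

So (6) is at most $(8CC'\varepsilon-2)\varepsilon g/L^2$, which is negative for small $\varepsilon$. □

**Lemma 2.** *Fix $\varepsilon>0$ and let $g$ be diagonal. For all large $L$, the function $T+\varepsilon g$ has no $\frac{\varepsilon}{6L}$-second-order point with $\|\mathbf p\|\le L/20$.*

*Proof.* Suppose there is one. For large $L$ it satisfies $|u-u_0|,|v-v_0|\le L/10$, so $\frac1{3L}\le|\partial_ig|\le\frac1L$ for $i=1,2$. Consequently

$$\frac\varepsilon{6L}\le|\partial_iT|\le\frac{2\varepsilon}L\qquad(i=1,2), \tag{7}$$

and in particular $T>0$. For large $L$, the point is a $\zeta_*$-second-order point of $T$. By (4) and symmetry, we may assume $\sigma_2\le\sigma_1$ and $\sigma_2<\delta$. Then (3) and (7) give

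$$c/\sigma_2\le|\partial_2\log T|\le12|\partial_1\log T|\le12C/\sigma_1 .$$

Thus $\sigma_1\asymp\sigma_2$, with constants independent of $L$. It follows that $T\asymp\sigma_1^4$ and $\sigma_1^3\asymp|\partial_2T|\asymp1/L$. In particular, $\sigma_1\le\delta$ for large $L$. For a unit vector $\mathbf e\perp\nabla T$, (3) and (5) now give

$$\partial_{\mathbf e}^2(T+\varepsilon g)\le-c'L^{-2/3}+3\varepsilon L^{-2}<-\frac\varepsilon{6L},$$

a contradiction. □

**Lemma 3.** *Fix $\varepsilon>0$ and let $g$ be horizontal. Suppose the flow of $T$ from $\mathbf p$ converges to a point on a horizontal line of $\Gamma(T)$. Then the flow $\mathbf p_L(t)$ of $T+\varepsilon g$ from $\mathbf p$ satisfies*

$$\liminf_{L\to\infty}\ \frac1L\max_{t\le L^2}\|\mathbf p_L(t)\|>0 .$$

*The same holds with "vertical" in place of "horizontal".*

*Proof.* Let the line be $v=v_*$, and put $y=v-v_*$. Constants below may depend on $T,\varepsilon,v_*$, but not on $L$. On a thin strip $|y|\le y_0$ we have $T=\sigma_1^2y^2\tilde r$, where $\tilde r$ is smooth, positive and periodic in $u$. After shrinking $y_0$,

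$$|\partial_uT|\le C\sigma_1y^2,\qquad y\,\partial_vT\ge c\,\sigma_1^2y^2 .$$

On the box $|u-u_0|\le L/2$, $|y|\le y_0$, and for large $L$,

$$-\partial_ug=\frac1L\cos\frac{2(u-u_0)}L\,\cos^2\frac{v-v_0}L\ge\frac1{2L},\qquad \varepsilon|\partial_vg|\le\frac C{L^2}.$$

In this box the perturbed flow therefore satisfies

$$\dot u\ge\frac\varepsilon{2L}-C\sigma_1y^2,\qquad y\dot y\le-c\,\sigma_1^2y^2+\frac{C|y|}{L^2}. \tag{8}$$

The coordinate $u$ may stall at a crossing, so we measure progress by $U=u-MLy^4$. Using (8) and then minimizing a quadratic in $\sigma_1y^2$,

$$\dot U\ge\frac\varepsilon{2L}-C\sigma_1y^2+4cML\sigma_1^2y^4-\frac{4CM|y|^3}L\ge\frac1L\Big(\frac\varepsilon2-\frac{C^2}{16cM}-4CM|y|^3\Big).$$

Choose $M$ large, and then $y_1\le y_0$ small, so that $\dot U\ge\varepsilon/(4L)$ when $|y|\le y_1$. Put $\gamma=\min\{1/2,\ y_1/(2C)\}$.

At some time $t_0$, the unperturbed flow has $|y|<y_1/2$ and $My^4<\gamma\varepsilon/8$. Since $\nabla g\to0$ uniformly, $\mathbf p_L(t_0)$ tends to the unperturbed point and satisfies the same inequalities for large $L$.

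By (8), $|y|$ grows at rate at most $C/L^2$ in the box. So $|y|<y_1$ until time $t_0+\gamma L^2\le L^2$, unless the trajectory first reaches $|u-u_0|=L/2$. In that case we are done. Otherwise,

$$u(t_0+\gamma L^2)\ge U(t_0)+\gamma\varepsilon L/4\ge u(t_0)+\gamma\varepsilon L/8 .$$

The vertical case is symmetric. □

**The construction.** Starting from $T_0$, define $T_J=T_{J-1}+\varepsilon_Jg_J$, and let $S=\lim_JT_J$. At stage $J$, first choose $\varepsilon_J\le\min\{2^{-J-1},\varepsilon_*(T_{J-1})\}$, subject also to the restrictions imposed by earlier stages. Then choose the type of $g_J$ and its scale $L_J$ as follows. By Lemma 1, every $T_J$ is a grid function.

*Even stages $J=2m$.* Take $g_J$ diagonal and put $\zeta_m=\varepsilon_J/(12L_J)$. Choose $L_J$ so large that Lemma 2 applies and $L_J/20\ge m\,h(m/\zeta_m^2)$. This is possible because $h(t)=o(\sqrt t)$. Require the later weights to be so small that the gradient and Hessian of $S-T_J$ have norm at most $\zeta_m$. By (5), this restriction is independent of the later scales. A $\zeta_m$-second-order point of $S$ is then a $2\zeta_m$-second-order point of $T_J$, so Lemma 2 gives part 1.

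*Odd stages $J$.* Toss a fair coin to make $g_J$ horizontal or vertical. Let $E_J$ be the set of points whose $T_{J-1}$-flow converges to a point on a grid line of the chosen direction. Let $N_J\subset E_J$ consist of the points whose $T_J$-flow has

$$\max_{t\le L_J^2}\|\mathbf p(t)\|<J\,h(JL_J^2)+1 .$$

The right side is $o(L_J)$ as $L_J\to\infty$. By Lemma 3 and dominated convergence, we can choose $L_J$ so that $N_J$ has standard Gaussian measure at most $2^{-J}$. Require the later weights to be so small that the flows of $S$ and $T_J$ from any common initial point stay within distance one until time $L_J^2$. This is possible by (5) and Grönwall's inequality.

The flow of a grid function is bounded, because the grid consists of equilibria. By (F2) and (F3), it converges to a point of the grid from almost every initial point. There are only countably many finite coin histories. Hence, for almost every $\mathbf p$ and at every odd stage, the event $\mathbf p\in E_J$ has conditional probability at least $1/2$ given the earlier coins. Such a $\mathbf p$ almost surely lies in infinitely many $E_J$.

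By Fubini's theorem, we can fix a coin sequence for which almost every $\mathbf p$ lies in infinitely many $E_J$. By the Borel–Cantelli lemma, almost every $\mathbf p$ lies in only finitely many $N_J$. For a point with both properties, there are infinitely many $J$ and times $t_J\le L_J^2$ at which the flow of $S$ satisfies

$$\|\mathbf p(t_J)\|\ge J\,h(JL_J^2)\ge J\,h(Jt_J).$$

Since $h\ge1$, these times tend to infinity. This proves the $\limsup$ statement. The trajectory does not converge, so $\|\mathbf p(t)\|\to\infty$ by (F2). □

### 8.2 Proof of Theorem 2

Write inputs as $(\mathbf x,z)\in\mathbb R^2\times\mathbb R$ and frequencies as $(\mathbf p,s)$.

**The distribution.** Splitting the Fourier coefficients of $S$ into real and imaginary parts gives

$$S(\mathbf p)=\sum_l\gamma_l\,i^{r_l}e^{i\mathbf x_l\cdot\mathbf p},\qquad\gamma_l\ge0,\quad\sum_l\gamma_l\le2,\quad r_l\in\mathbb Z/4\mathbb Z,\quad\|\mathbf x_l\|\le2\sqrt2 .$$

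Since $S$ is real, this weighted list is invariant under $(\mathbf x,r)\mapsto(-\mathbf x,-r)$.

Let $\nu_0$ be uniform on $\{\pm4\}$ and $\nu_2$ uniform on $\{\pm2\}$. Let $\nu_1=\frac34\delta_1+\frac14\delta_{-3}$, and let $\nu_3$ be its reflection. Each $\nu_r$ has mean zero and is supported on integers congruent to $r$ modulo 4. So at $s=\pm\pi/2$, its characteristic function equals $i^{\pm r}$ and has derivative zero.

Define the symmetric probability measure

$$\mu=\frac1Z\Big(\delta_{\mathbf 0}\otimes\nu_2+\frac1{16}\sum_l\gamma_l\,\delta_{\mathbf x_l}\otimes\nu_{r_l}\Big),$$

where $Z$ normalizes the mass. Its characteristic function $K$ is real and $2\pi$-periodic in $s$, and all its derivatives are bounded. We have $ZK=\cos2s+E(\mathbf p,s)$, where

$$|\partial_sE|\le\tfrac12,\qquad|\partial_s^2E|\le2,\qquad E(\mathbf p,\pm\tfrac\pi2)=\tfrac1{16}S(\pm\mathbf p),\qquad\partial_sE(\mathbf p,\pm\tfrac\pi2)=0. \tag{9}$$

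Set

$$P_{\mathbf X}=\tfrac12\delta_{\mathbf 0}+\tfrac12\mu,\qquad Y(\mathbf x,z)=\tfrac15\sum_{j=-2}^2e^{2\pi ijz/5}.$$

Then $Y=1$ at the origin and $Y=0$ on the support of $\mu$. The stated bounds on $\mathbf X$ and $Y$ hold.

**From $R$ to $K$.** With $\alpha=a\sin b$ and $\beta=a\cos b$,

$$R=\tfrac12(1-\alpha)^2+\Big(\lambda+\frac{1+K(2\mathbf w)}4\Big)\alpha^2+\Big(\lambda+\frac{1-K(2\mathbf w)}4\Big)\beta^2. \tag{10}$$

Regard (10) as a function of $(a,b)$ with a parameter $K\in[-1,1]$. At a critical point with $a=0$, we have $\sin b=0$, $\partial_b^2R=0$ and $\partial_a\partial_bR=\pm1$, so the Hessian is indefinite. Where $a\ne0$, the pair $(\alpha,\beta)$ is a local coordinate system, and a critical point has

$$\beta=0,\qquad\alpha=\frac1{1+2\lambda+(1+K)/2}\in\Big[\frac1{2+2\lambda},\,1\Big]. \tag{11}$$

Put $A=\max\{1,1/\lambda\}$. The triples $(a,\ b\bmod2\pi,\ K)$ with $|a|\le A$ form a compact set. So there is $c_\lambda>0$ such that, for all small $\zeta$, every $\zeta$-second-order point of $R$ with $|a|\le A$ has $\alpha^2-\beta^2\ge c_\lambda$. Moreover,

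$$\nabla_{\mathbf w}R=\tfrac12(\alpha^2-\beta^2)\nabla K(2\mathbf w),\qquad\nabla_{\mathbf w}^2R=(\alpha^2-\beta^2)\nabla^2K(2\mathbf w).$$

Thus $2\mathbf w$ is an $O_\lambda(\zeta)$-second-order point of $K$.

**From $K$ to $S$.** Let $(\mathbf p,s)$ be a $\zeta$-second-order point of $K$, with $\zeta$ small. By (9), the gradient condition gives $|\sin2s|\le1/2$, and the Hessian condition then forces $\cos2s<0$. So $s$ lies within $\pi/12$ of some $s_*\in\pi/2+\pi\mathbb Z$.

On that interval $\partial_s^2(ZK)\ge1$, and $\partial_sK(\mathbf p,s_*)=0$. Hence $|s-s_*|\le Z\zeta$. By (9) and the boundedness of the derivatives of $K$, one of $\pm\mathbf p$ is an $O(\zeta)$-second-order point of $S$. Together, the two reductions give:

$(*)$ *If $\zeta$ is small and $(a,\mathbf w,b)$ is a $\zeta$-second-order point of $R$ with $|a|\le A$, then $S$ has a $C_\lambda\zeta$-second-order point of norm at most $2\|\mathbf w\|$.*

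**Part 1.** A second-order point of $R$ has $|a|\le1$ by (11). Applying $(*)$ with $\zeta=\zeta_m/C_\lambda$ and $m$ large contradicts Theorem 1.

**Part 2.** By part 1 and (F3), almost every trajectory fails to converge. Weight decay bounds $a(t)$, and $R$ is analytic and periodic in $b$. So (F2) gives $\|\mathbf w(t)\|\to\infty$.

Along the trajectory, $\|\nabla R\|^2$ is integrable and has bounded derivative, so it tends to zero. Every limit point of $(a,\ b\bmod2\pi,\ K(2\mathbf w))$ therefore has $a=0$ or satisfies (11). Hence $\limsup|a(t)|\le1$.

**Part 3.** The equation $\partial_aR_n=0$ gives $|a|\le1/\lambda$. Once the origin has been sampled, a critical point of $R_n$ with $a=0$ has an indefinite Hessian, as above. From then on, every second-order point has bandwidth $\|\mathbf w\|$.

On $\{|a|\le A\}$, the derivatives of the single-sample loss up to third order are uniformly bounded. The set $\{|a|\le A,\ \|\mathbf w\|\le n,\ b\in[0,2\pi]\}$ has a $1/n$-net of polynomial size. Hoeffding's inequality and a union bound show that, with probability at least $1-n^{-2}$, the gradients and Hessians of $R_n$ and $R$ differ there by $O_\lambda(\sqrt{\log n/n})$. Almost surely this holds for all large $n$.

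Let $n_m$ be the least $n\ge3$ with $n/\log n\ge m/(2\zeta_m^2)$. For $n\ge n_m$ we have $\sqrt{\log n/n}\le\zeta_m\sqrt{2/m}$, and the factor $\sqrt{2/m}$ eventually absorbs all constants. So $(*)$ and Theorem 1 give, almost surely for all large $m$,

$$B_n\ge\min\Big\{n,\ \frac m2\,h(m/\zeta_m^2)\Big\}\qquad\text{for all }n\ge n_m .$$

Thus $B_n\to\infty$. For large $m$ we also have $n_m/\log n_m\le m/\zeta_m^2$, so $B_{n_m}/h(n_m/\log n_m)\to\infty$. □

### 8.3 Proof of Theorem 3

Write $\mathbf w_j=(\mathbf p_j,s_j)$. Negating $(a_j,\mathbf w_j,b_j)$ preserves the network and commutes with the flow, so we may assume $s_j(0)>0$.

The initialization has a density. So there are $\rho>0$ and finitely many open intervals, with disjoint closures in $(0,\rho)$, such that the $s_j(0)$ lie in distinct intervals with probability at least $1-\delta$. For example, take $\rho$ large, partition $(0,\rho)$ finely, and shrink each piece slightly. Choose $\eta>0$ smaller than the half-length of each interval, the gaps between the intervals, and their distance from zero.

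**The distribution.** Let $q$ be a Schwartz probability density whose characteristic function $\kappa$ is positive on $(-\eta,\eta)$ and zero elsewhere. A normalized self-convolution of an even bump function provides such a $\kappa$. Let $E$ be the union of the intervals, each shortened by $\eta$ at both ends. Put

$$m(z)=\frac1{d|E|}\int_Ee^{-itz}\,dt,\qquad H(s)=\int q(z)m(z)e^{isz}\,dz=\frac1{d|E|}\int_E\kappa(s-t)\,dt .$$

Then $|m|\le1$ and $0\le H\le1/d$, and $H$ is positive exactly on the original intervals.

Expand $G=2-S=\sum_{\mathbf x}G_{\mathbf x}e^{i\mathbf x\cdot\mathbf p}$, and let $Z=\sum_{\mathbf x}|G_{\mathbf x}|$. Then $1\le G\le\min\{2,Z\}$. With $\omega=4\rho$, define

$$P_{\mathbf X}(\{\mathbf x\}\times dz)=\frac{q(z)}Z\Big[|G_{\mathbf x}|+\cos(\omega z)\operatorname{Re}\big(G_{\mathbf x}m(z)\big)\Big]dz,\qquad Y=\cos(\omega z).$$

The bracket is nonnegative. The transform of $q\operatorname{Re}(G_{\mathbf x}m)$ is $\frac12[G_{\mathbf x}H(s)+\overline{G_{\mathbf x}}H(-s)]$, which is supported in $(-\rho,\rho)$. Multiplication by $\cos\omega z$ moves this support outside $[-3\rho,3\rho]$. So $P_{\mathbf X}$ has mass one, its third marginal is bandlimited, and

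$$\mathbb E\,e^{i(\mathbf p,s)\cdot\mathbf X}=0\qquad\text{for }\eta\le|s|\le3\rho. \tag{12}$$

Using $\cos^2\omega z=\frac12(1+\cos2\omega z)$ in the same way gives

$$\mathbb E\big[Y(\mathbf X)e^{i(\mathbf p,s)\cdot\mathbf X}\big]=\frac{G(\mathbf p)H(s)}{4Z}\qquad\text{for }0<s<\rho. \tag{13}$$

**The dynamics.** All moments of $\mathbf X$ are finite, so $R$ is smooth. While the $s_j$ lie in distinct intervals, (12) makes the neurons orthogonal. Together with (13), it gives

$$R=\mathbb E\,Y^2+\sum_j\ell_j,\qquad\ell_j=\big(\lambda+\tfrac12\big)a_j^2-r_j\,G(\mathbf p_j),\qquad r_j=\frac{a_j\sin b_j\,H(s_j)}{2Z}.$$

Each neuron then follows the gradient flow of its own $\ell_j$. Initially $\ell_j=0$, and $\partial_{a_j}\ell_j\ne0$ because $\sin b_j(0)\ne0$ almost surely. So $\ell_j(t)$ is negative and nonincreasing for $t>0$. This implies

$$0<|a_j|\le\frac{G(\mathbf p_j)H(s_j)}Z\le\frac1d,\qquad r_j\ge-\frac{\ell_j}2>0 .$$

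After any positive time, $r_j$ and hence $H(s_j)$ are therefore bounded away from zero. Thus $s_j$ never reaches an endpoint of its interval, and this description holds for all time.

Finally, $\dot{\mathbf p}_j=-r_j\nabla S(\mathbf p_j)$. So $\mathbf p_j(t)=\mathbf p(\tau(t))$, where $\mathbf p$ is the flow of $S$ from $\mathbf p_j(0)$ and $\tau(t)=\int_0^tr_j$. For some $M\geq1$, we have $t\le M\tau(t)$ for all large $t$. Then

$$\frac{\|\mathbf w_j(t)\|}{h(t)}\ge\frac{\|\mathbf p(\tau(t))\|}{h(M\tau(t))}.$$

Since $\mathbf p_j(0)$ has a density, part 2 of Theorem 1 completes the proof. □

### 8.4 Proof of Proposition 1

Fix a unit vector $\mathbf e$ and a number $\beta>\mathcal B(P_{\mathbf X})$. Let $\rho=\max\{\mathcal B(Y),\max_j\|\mathbf w_j(0)\|\}$ and $c_r=\rho+(d+1-r)\beta$. For $J\subset\{1,\dots,d\}$ and signs $\sigma\in\{\pm1\}^J$, put

$$V_{J,\sigma}=\sum_{j\in J}\sigma_j\,\mathbf e\cdot\mathbf w_j-\sum_{r=1}^{|J|}c_r,\qquad V=\max_{J,\sigma}V_{J,\sigma}.$$

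The empty set is allowed, and $V(0)=0$.

Suppose that $(J,\sigma)$ attains the maximum at some time, with $|J|=r\ge1$. Removing or adding an index cannot increase the value. So $\sigma_j\mathbf e\cdot\mathbf w_j\ge c_r$ for $j\in J$, and $|\mathbf e\cdot\mathbf w_i|\le c_{r+1}$ for $i\notin J$. Each $\sigma_j\mathbf w_j$ with $j\in J$ is therefore at distance at least $\beta$ from the spectrum of $Y$, from $\pm\mathbf w_i$ for $i\notin J$, and from $-\sigma_i\mathbf w_i$ for $i\in J$.

Expand the square in $R$ into exponentials. Near the current point, the terms pairing these separated frequencies vanish. So $R$ depends on $(\mathbf w_j)_{j\in J}$ only through the differences $\sigma_i\mathbf w_i-\sigma_j\mathbf w_j$ with $i,j\in J$. Hence $\sum_{j\in J}\sigma_j\nabla_{\mathbf w_j}R=0$, and $\dot V_{J,\sigma}=0$.

Every function attaining the maximum thus has derivative zero, so $V\equiv0$. Taking $|J|=1$ gives $|\mathbf e\cdot\mathbf w_j(t)|\le\rho+d\beta$. Now maximize over $\mathbf e$ and let $\beta\downarrow\mathcal B(P_{\mathbf X})$. □

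### 8.5 Proof of Theorem 4

Here *definable* refers to the o-minimal structure $\mathbb R_{\rm an}$, generated by polynomials and restrictions of analytic functions to compact boxes. We use the following standard properties (van den Dries, 1998):

- Definable choice and $C^1$ cell decomposition hold.
- A definable family of finite sets has uniformly bounded cardinality.
- A nonempty definable set $X$ satisfies $\dim(\overline X\setminus X)<\dim X$.
- Compact definable sets can be triangulated, and so are locally connected.

We also use the following theorem (Lion & Speissegger, 2004; van den Dries, 2005).

**(H)** *Suppose that nonempty compact sets of dimension at most $r$, all belonging to one bounded definable family, converge in the Hausdorff metric. Then their limit is definable and has dimension at most $r$.*

We first show that each unit of length forces $F$ through one of finitely many marked values, which depend definably on the position on the torus. We then show that a walk with finitely many possible increments cannot pass arbitrarily many decreasing marks.

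Let $\Omega=\{\|\mathbf a\|\le A\}\times[-3,3]^q$. For $\tau\in[0,1]^N$, put $F_\tau(\mathbf a,\mathbf y)=\Phi(\mathbf a,\tau+\mathbf M\mathbf y)$. This is a definable family on $\Omega$. Let $\Lambda\ge1$ bound the norms of all its gradients and Hessians on $\Omega$, and take $\eta_0=1/\Lambda$.

**Lemma 4.** *There is a definable set $Q\subset[0,1]^N\times\mathbb R$, with finite fibers $Q_\tau$, such that the following holds. If a run $\theta_0,\dots,\theta_n\in\Omega$ of gradient descent on $F_\tau$, with step sizes in $(0,\eta_0]$, has length greater than one, then $[F_\tau(\theta_n),F_\tau(\theta_0)]$ meets $Q_\tau$.*

*Proof.* For $v$ in the interval $F_\tau(\Omega)$, let

$$m_\tau(v)=\min\{\|\nabla F_\tau(\theta)\|:\theta\in\Omega,\ F_\tau(\theta)=v\},$$

and choose a minimizer $\gamma_\tau(v)$ definably in $(\tau,v)$. Take a cell decomposition of the set of pairs $(\tau,v)$ such that $m$ and $\gamma$ are $C^1$ on each cell. Refine it according to the signs of their $v$-derivatives, and according to the preimages under $\gamma$ of a finite partition of $\Omega$ into sets of diameter at most $1/(4(d+q))$. Let $Q$ be the union of the cells whose $v$-fibers are points.

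On each component $I$ of $F_\tau(\Omega)\setminus Q_\tau$, the function $m_\tau$ is monotone. Each coordinate of $\gamma_\tau$ is monotone there and varies by at most $1/(4(d+q))$. Differentiating $F_\tau(\gamma_\tau(v))=v$ gives $1\le m_\tau\|\gamma_\tau'\|$. So $m_\tau>0$ on $I$, and

$$\int_I\frac{dv}{m_\tau(v)}\le\int_I\|\gamma_\tau'(v)\|\,dv\le\frac14. \tag{14}$$

Suppose the value interval of a run misses $Q_\tau$, so that it lies in one such $I$. Write $v_t=F_\tau(\theta_t)$ and $\mathbf g_t=\nabla F_\tau(\theta_t)$. Since $\Omega$ is convex and $\eta_t\le1/\Lambda$,

$$v_t-v_{t+1}\ge\tfrac12\eta_t\|\mathbf g_t\|^2,\qquad\|\mathbf g_{t+1}\|\le2\|\mathbf g_t\|.$$

By monotonicity, $m_\tau\le2\|\mathbf g_t\|$ on $[v_{t+1},v_t]$. Therefore $\eta_t\|\mathbf g_t\|\le4\int_{v_{t+1}}^{v_t}dv/m_\tau$. Summing and using (14), the run has length at most one. □

**Lemma 5.** *Let $\Sigma\subset\mathbb R^N$ be finite, and let $Q\subset[0,1]^N\times\mathbb R$ be definable with finite fibers. There is a bound on the number of terms of any sequence $(\tau_i,v_i)\in Q$ with $\tau_{i+1}-\tau_i\in\Sigma$ and $v_{i+1}<v_i$ for all $i$.*

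*Proof.* Call a finite sequence $(x_i)$ in $\mathbb R^N$ *descending* if its increments lie in $\Sigma$ and there are a translation $z\in\mathbb R^N$ and strictly decreasing values $v_i\in Q_{x_i+z}$. This property depends only on the increments, and it passes to blocks of consecutive terms.

Suppose the lemma fails. Then $[0,1]^N$ contains arbitrarily long descending sequences. Among the compact definable sets with this property, choose $X$ of least dimension. We will find one of smaller dimension.

Let $K$ bound the size of the fibers of $Q$, and let $e_1,e_2,\dots$ be a sequence that is dense in $X$. For $z\in\mathbb R^N$ and a closed interval $I$, define

$$X_{z,I}=\{x\in X:\ Q_{x+z}\cap I\ne\emptyset\}.$$

Fix $m$. Take a descending sequence in $X$, with translation $z$, consisting of $Km+1$ blocks of $m+1$ terms. The intervals $I$ spanned by the values $v_i$ of the different blocks are disjoint. So each $e_l$ lies in at most $K$ of the corresponding sets $X_{z,I}$. One of these sets, which we call $X_m$, therefore contains none of $e_1,\dots,e_m$. It does contain its own block, a descending sequence $x_0^m,\dots,x_m^m$.

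Let $\partial_m=\overline{X_m}\cap\overline{X\setminus X_m}$ be the boundary of $X_m$ relative to $X$. Each of its points lies in $\overline V\setminus V$ for $V=X_m$ or for $V=X\setminus X_m$. Thus $\dim\partial_m<\dim X$. The sets $\partial_m$ are compact and belong to one definable family, parametrized by $z$ and the endpoints of $I$.

Since $X$ is compact and $\Sigma$ is finite, we can pass to a subsequence along which $x_0^m$ converges and each increment $x_{i+1}^m-x_i^m$ is eventually constant. Then $x_i^m\to x_i\in X$ for every $i$. Every initial segment of $(x_i)$ has the increments of a descending sequence, so it is descending.

Fix $i$, and take an arbitrarily small connected neighborhood of $x_i$ in $X$. For large $m$, it contains both $x_i^m\in X_m$ and some $e_l\notin X_m$. By connectedness it meets $\partial_m$. Hence $\partial_m\ne\emptyset$ for large $m$, and $\operatorname{dist}(x_i,\partial_m)\to0$.

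A further subsequence of $(\partial_m)$ converges in the Hausdorff metric, and its limit contains every $x_i$. By (H), this limit is a compact definable set of dimension less than $\dim X$. This contradicts the choice of $X$. □

**Completion of the proof.** Consider a run of gradient descent in $\{\|\mathbf a\|\le A\}$. By periodicity, $\|\nabla F\|\le\Lambda$ on this set, so each step has length at most one. Cut the run into consecutive pieces with lengths in $(1,2]$, leaving a remainder of length at most one.

Let $\mathbf k_i\in\mathbb Z^q$ be the coordinatewise floor of $\mathbf y$ at the start of piece $i$. Let $\tau_i\in[0,1)^N$ be the fractional part of $\mathbf M\mathbf k_i$. After subtracting $\mathbf k_i$ from $\mathbf y$, piece $i$ is a run for $F_{\tau_i}$ inside $\Omega$. By Lemma 4, its value interval contains some $v_i\in Q_{\tau_i}$.

The function $F$ strictly decreases across every piece, so $v_{i+2}<v_i$. Also $\|\mathbf k_{i+2}-\mathbf k_i\|_\infty\le5$, so $\tau_{i+2}-\tau_i$ lies in the finite set

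$$\Sigma=\big(\mathbf M\{-5,\dots,5\}^q+\mathbb Z^N\big)\cap[-1,1]^N .$$

Lemma 5, applied to the even-numbered pieces, bounds the number of pieces independently of the run. This proves the statement for gradient descent.

On a compact time interval, a flow trajectory in $\{\|\mathbf a\|\le A\}$ is a uniform limit of Euler polygons in $\{\|\mathbf a\|\le A+1\}$. Length is lower semicontinuous under uniform limits. So the bound for gradient descent, with $A+1$ in place of $A$, also holds for the flow. It does not depend on the time interval, which completes the proof. □
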